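# The price of an unknown random walk: growth, amenability and equivariant online prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online density forecasts of a Gaussian series whose mean and covariance factor follow a hidden random walk on a closed connected group of affine maps. The steps are i.i.d. and lie in a fixed compact neighbourhood of the identity, and their law is otherwise unknown. The minimax cumulative Kullback–Leibler risk over $n$ observations, relative to the filter that knows the step law, obeys a trichotomy. It is $O(n^{1-c})$ for groups of polynomial growth, of exact order $n/\log n$ for amenable groups of exponential growth, and of exact order $n$ for non-amenable groups. For arbitrary data sequences, sublinear regret against the best step law is possible if and only if the growth is polynomial. For the local level model with stochastic volatility, the one-step minimax excess risk has exact order $1/\log n$.

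## 1 Introduction

A standard way to forecast a non-stationary series is to let the parameters of a simple model follow a random walk (West and Harrison, 1997). The walk may drive a level, a volatility, or a whole covariance factor (Uhlig, 1997). The distribution of its steps is usually chosen for computational convenience.

Takanashi and McAlinn (2019) proposed a decision theoretic justification of this practice. They observed that the random walk dynamic linear model with stochastic volatility is equivariant under shifts and scalings. From this they argued that its predictive density is minimax for Kullback–Leibler (KL) risk. Their aim was a guarantee that survives misspecification, and they left the multivariate case open.

Equivariance removes the unknown initial state. It does not remove the step law: each law has its own equivariant forecast, which is minimax for that law (Lemma 2 below). To trust a random walk model under misspecification, one must therefore ask a second question. *How much is lost by not knowing which random walk to use?*

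Earlier work treats neighbouring problems. Hunt–Stein theory links the minimaxity of equivariant rules to amenability when the model is given (Bondar and Milnes, 1981), and Liang and Barron (2004) obtain exact minimax predictive densities for static location and scale families. Ghai et al. (2020), Tsiamis and Pappas (2023) and Pai and Zheng (2026) compete with *linear* filters at polylogarithmic regret. Greenshtein, Mansura and Ritov (2014) improve a given linear filter by empirical Bayes. Gassiat, Le Corff and Lehéricy (2020) prove identifiability and consistency for nonparametric translation hidden Markov models. Closest to our question, Han, Jiang and Wu (2024) determine the KL prediction risk relative to the true predictive law for finite-state hidden Markov models, where it is $(\log n)/n$, and for renewal processes, where it is $n^{-1/2}$. We know of no corresponding result for a drifting level with stochastic volatility, or for its multivariate versions.

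We make three contributions, all for Gaussian observation noise and bounded i.i.d. steps. First, we classify all closed connected groups of affine maps by the cost of not knowing the step law (Section 3).

| Group | Example of what drifts | Cumulative KL risk | Regret on arbitrary data |
|---|---|---|---|
| Polynomial growth | level alone, or volatility alone | $O(n^{1-c})$ | $O(n^{1-c})$ |
| Amenable, exponential growth | level and volatility; a Cholesky factor | $\asymp n/\log n$ | $\asymp n$ |
| Non-amenable | an unrestricted covariance factor | $\asymp n$ | $\asymp n$ |

The matrix examples are in dimension at least two. Second, for the scale-shift group we obtain the exact order $1/\log n$ of the excess risk at a single forecast date (Section 4). Third, we transfer the result to the dynamic synthesis of bounded point forecasts (Section 5).

## 2 Preliminaries

### 2.1 Data generating process

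Identify an invertible affine map $g(z)=\theta+\Lambda z$ of $\mathbb R^d$ with the matrix $\begin{pmatrix}\Lambda&\theta\\0&1\end{pmatrix}$. Let $G$ be a closed connected group of such maps, of dimension $r\ge1$. Fix a compact neighbourhood $K$ of the identity in $G$, which may be arbitrarily small, and let $\mathcal F$ be the set of all probability laws on $K$. For $F\in\mathcal F$, the data follow

$$
y_t=g_t(\varepsilon_t)=\theta_t+\Lambda_t\varepsilon_t,\qquad g_t=g_{t-1}\xi_t,\qquad \varepsilon_t\sim N(0,I_d),\quad \xi_t\sim F. \tag{1}
$$

The initial state $g_1$, the steps $\xi_2,\xi_3,\dots$ and the noises are independent. The *scale-shift model* is the case $d=1$, $G=\{z\mapsto\theta+\sigma z:\sigma>0\}$:

$$
y_t=\theta_t+\sigma_t\varepsilon_t,\qquad \theta_t=\theta_{t-1}+\sigma_{t-1}\omega_t,\qquad \sigma_t=\sigma_{t-1}e^{\eta_t}. \tag{2}
$$

This is the model of Takanashi and McAlinn without covariates, with their Gaussian and beta innovations replaced by an unknown bounded law for $(\omega_t,\eta_t)$.

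Throughout, $c$ and $C$ are positive constants that depend only on $G$ and $K$ and may change between lines. All bounds are for sufficiently large $n$. For an invertible matrix $A$, put $\langle A\rangle=\max(\|A\|,\|A^{-1}\|)$, which is submultiplicative.

### 2.2 Three classes of equivariant models

Let $\mathfrak g$ be the Lie algebra of $G$, and write $\mathrm{Ad}(g)X=gXg^{-1}$. We use two classical facts about connected Lie groups.

* The Haar volume of $K^j$ grows polynomially in $j$ if every $\mathrm{ad}\,X$, $X\in\mathfrak g$, has purely imaginary spectrum. Otherwise it grows exponentially (Guivarc'h, 1973; Jenkins, 1973).
* $G$ is amenable if and only if its quotient by its solvable radical is compact (Paterson, 1988, Chapter 3). Otherwise a Levi factor of $\mathfrak g$ is non-compact, and so contains a copy of $\mathfrak{sl}_2(\mathbb R)$ (Knapp, 2002, Chapter VI).

In particular, polynomial growth implies amenability. Translations, positive diagonal scalings and unit triangular matrices each form a group of polynomial growth. The scale-shift group is amenable with exponential growth, as are the triangular matrices with positive diagonal for $d\ge2$. The group $GL^+(d)$ is non-amenable for $d\ge2$.

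The next lemma contains all the group structure that the proofs need.

**Lemma 1.**

1. *If $G$ is amenable, there are ideals $\mathfrak g=\mathfrak g_0\supset\dots\supset\mathfrak g_s=\{0\}$ with $s\le r$, an inner product on $\mathfrak g$, and continuous homomorphisms $\chi_i:G\to\mathbb R$ with the following property. If $W_i$ is the orthogonal complement of $\mathfrak g_{i+1}$ in $\mathfrak g_i$ and $\Pi_i$ is the projection on $W_i$, then*
$$|\Pi_i\mathrm{Ad}(g)v|=e^{\chi_i(g)}|v|\qquad(v\in W_i).$$
*If the growth is polynomial, every $\chi_i$ vanishes.*
2. *If the growth is exponential, there are $a\in G$, a nilpotent matrix $Y\in\mathfrak g$ and $\alpha>0$ such that $a^{\pm1}\in K$, $e^{xY}\in K$ for $0\le x\le1$, and $\|a^{-j}Ya^j\|\ge ce^{\alpha j}$ for $j\ge0$.*
3. *If $G$ is non-amenable, these can be chosen together with $b\in K$ so that $\sup_{j\ge0}\langle a^jba^j\rangle<\infty$.*

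*Proof.* See Appendix A.

## 3 Minimax predictive properties

### 3.1 The decision problem

Let $P_F$ be the law of $y_{1:n}$ when $g_1$ has the normalized right Haar distribution on $K$. An online forecaster is a joint law $Q$ for $y_{1:n}$, whose successive conditionals are its forecasts. It may depend on $G$, $K$ and $n$, but not on $F$. Define

$$
R_n=\inf_Q\sup_{F\in\mathcal F}\mathsf{KL}(P_F\,\|\,Q),\qquad
R_n^*=\inf_Q\sup_{F\in\mathcal F}\ \sup_{E:\,P_F(E)>0}\log\frac{P_F(E)}{Q(E)}. \tag{3}
$$

By the chain rule, $R_n$ is the minimax cumulative KL risk relative to the exact nonlinear filter that knows $F$. The quantity $R_n^*$ is the worst-case log score regret against the best $F$ in hindsight (Shtarkov, 1987). It assumes nothing about how the data arise. Clearly $R_n\le R_n^*$.

There is also an *invariant version* of (3). Restrict all laws to the $\sigma$-field $\mathcal I_n$ of events unchanged by $(y_t)\mapsto(\gamma y_t)$, $\gamma\in G$. On $\mathcal I_n$ the law of the data does not depend on the initial state. Restriction can only decrease $R_n$ and $R_n^*$.

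### 3.2 The trichotomy

**Theorem 1.** *In model (1), the following statements hold both for (3) and for its invariant version.*

*(a) If $G$ has polynomial growth, then $R_n\le R_n^*\le Cn^{1-c}$.*

*(b) If $G$ is amenable with exponential growth, then*
$$\frac{cn}{\log n}\le R_n\le\frac{Cn}{\log n},\qquad cn\le R_n^*\le Cn.$$

*(c) If $G$ is non-amenable, then $cn\le R_n\le R_n^*\le Cn$.*

Thus the average risk can be made to vanish uniformly over $\mathcal F$ exactly when $G$ is amenable. The average regret on arbitrary data can be made to vanish exactly when $G$ has polynomial growth.

The proof has two parts. Upper bounds are proved for the full data, and lower bounds for the invariant events.

**Proposition 1.** *For the full data, $R_n^*\le Cn$ always, $R_n\le Cn/\log n$ if $G$ is amenable, and $R_n^*\le Cn^{1-c}$ if the growth is polynomial.*

**Proposition 2.** *Suppose that the growth is exponential, and let $I$ denote mutual information.*

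1. *There is a finitely supported prior on $\mathcal F$, depending on $n$, with $I(F;\mathcal I_n)\ge cn/\log n$ and $I(F;y_{1:t})\le Ct/\log n$ for every $t$.*
2. *If $G$ is non-amenable, there is a finitely supported prior with $I(F;\mathcal I_n)\ge cn$.*
3. *The invariant version of $R_n^*$ is at least $cn$.*

The proofs are in Appendices B and C. For any prior and any $Q$, the prior mean of $\mathsf{KL}(P_F\|Q)$ on $\mathcal I_n$ is at least $I(F;\mathcal I_n)$. Theorem 1 follows.

### 3.3 Discussion

Model (2) explains the rate $n/\log n$. If log volatility falls by $D$ on both sides of a level shift, the size of the shift can be read to about $D$ digits. Suppose the shifts come from a long list of special values. Once $D$ is a large multiple of $\log n$, a forecaster who knows the list gains order $D$ in log score at such a shift. Log volatility needs time of order $D^2$ to fall by $D$ and return. The gain per observation is therefore of order $1/D$. The upper bound shows that no step law on an amenable group produces a larger gain.

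A non-amenable group allows faster round trips. By Lemma 1(3), a single rare step $b$ makes repetitions of $a$ retrace their path. A trip of depth $D$ then takes time of order $D$, and the gain per observation is constant. This mechanism is adapted from examples of discontinuous Lyapunov exponents (Kifer, 1982; Bochi, 2002). The upper bound borrows from hyperbolic shadowing the idea of solving some coordinates forward in time and others backward (Bowen, 1975).

The lower bounds use discrete step laws that depend on $n$. They apply to every class containing $\mathcal F$. They do not exclude faster learning for a fixed law, or over laws with uniformly smooth densities.

## 4 Extension to a single forecast date

Takanashi and McAlinn evaluate each forecast separately, against the Gaussian density with the true current parameters. In model (2), started from $g_1=g$, this risk is

$$
R_{\mathsf{KL}}(F,g,\hat p)=\mathbb E\,\mathsf{KL}\big(N(\theta_{n+1},\sigma_{n+1}^2)\,\|\,\hat p(\cdot\mid y_{1:n})\big).
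$$

Let $\rho_n(F)=\inf_{\hat p}\sup_gR_{\mathsf{KL}}(F,g,\hat p)$ be the minimax risk when $F$ is known. The price of not knowing $F$ is

$$
\mathcal E_n=\inf_{\hat p}\ \sup_{F\in\mathcal F,\ g\in G}\big\{R_{\mathsf{KL}}(F,g,\hat p)-\rho_n(F)\big\}.
$$

Both infima range over all predictive densities, whether equivariant or not.

Put $\Delta_t=y_t-y_{t-1}$, $z_2=\operatorname{sign}\Delta_2$, and $z_t=(\operatorname{sign}\Delta_t,\log|\Delta_t/\Delta_{t-1}|)$ for $t\ge3$. Outside a null set, $Z_n=(z_2,\dots,z_n)$ is a maximal invariant. Given the past, forecasting $y_{n+1}$ is equivalent to forecasting $z_{n+1}$.

**Lemma 2.** *In model (2) with $n\ge2$, the conditional law of $z_{n+1}$ given $Z_n$ under $F$ attains $\rho_n(F)$. For every finitely supported prior on $\mathcal F$, we have $\mathcal E_n\ge I(F;z_{n+1}\mid Z_n)$.*

The first assertion is a Hunt–Stein statement, included for completeness. It is the only form of known-model minimaxity that we use.

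**Theorem 2.** *In model (2) with step laws in $\mathcal F$,*
$$\frac{c}{\log n}\le\mathcal E_n\le\frac{C}{\log n}.$$
*The upper bound is achieved by an equivariant forecast.*

Both proofs are in Appendix D. The sample size needed to bring the worst-case excess risk down to $\delta$ is thus exponential in $1/\delta$.

## 5 Predictive synthesis

Dynamic Bayesian predictive synthesis (McAlinn and West, 2019) combines agents through a regression with drifting coefficients and stochastic volatility. For agents who report point forecasts, the model with an unknown step law is

$$
y_t=x_t^\top\theta_t+\sigma_t\varepsilon_t,\qquad \theta_t=\theta_{t-1}+\sigma_{t-1}\omega_t\in\mathbb R^{J+1},\qquad\sigma_t=\sigma_{t-1}e^{\eta_t}. \tag{4}
$$

Here $x_t$ consists of a one followed by $J$ forecasts in $[-1,1]$, and $x=(x_t)$ is a deterministic sequence. The state is a random walk on the group $\{z\mapsto\theta+\sigma z\}$ of $\mathbb R^{J+1}$, which is solvable and has exponential growth. Take $K$, $\mathcal F$ and the initial law as before, and define $R_n(x)$ and $R_n^*(x)$ by (3).

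**Corollary 1.** *In model (4), $\sup_xR_n(x)\asymp n/\log n$ and $\sup_xR_n^*(x)\asymp n$. The forecasters achieving the upper bounds need $x_t$ only at time $t$.*

*Proof.* The proof of Proposition 1 uses the observation density only through inequality (5) below. If two states are within $\delta$ in the sense of (5), the scalar states $(x_t^\top\theta,\sigma)$ are within $C\delta$. Hence (5) holds uniformly in $x_t$. The latent law in that proof does not depend on $x$, so the forecasts use no future covariates.

For the lower bounds, take $x_t$ constant and let the steps move only the intercept and the volatility. Then $y_t$ follows (2) with some initial law, and Proposition 2 does not depend on the initial law. ∎

## 6 Summary and Additional Comments

Amenability is the classical condition for equivariant rules to be minimax. In model (1), it is also the exact condition for the step law to be uniformly learnable for prediction. Polynomial rates, and robustness to arbitrary data, require the stronger condition of polynomial growth. The scale-shift group lies between the two conditions. For multivariate series, a walk on Cholesky factors has the same risk order as the univariate model, while a walk on unrestricted factors admits no uniformly consistent forecaster.

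We have not determined the best exponent in Theorem 1(a). The upper bounds use bounded steps, and we make no claim that the forecasters are computationally efficient.

## References

Bochi, J. (2002). Genericity of zero Lyapunov exponents. *Ergodic Theory Dynam. Systems* 22.

Bondar, J. V. and Milnes, P. (1981). Amenability: a survey for statistical applications of Hunt–Stein and related conditions on groups. *Z. Wahrsch. Verw. Gebiete* 57.

Bourbaki, N. (1989). *Lie Groups and Lie Algebras, Chapters 1–3*. Springer.

Bowen, R. (1975). *Equilibrium States and the Ergodic Theory of Anosov Diffeomorphisms*. Springer.

Gassiat, E., Le Corff, S. and Lehéricy, L. (2020). Identifiability and consistent estimation of nonparametric translation hidden Markov models with general state space. *J. Mach. Learn. Res.* 21.

Ghai, U., Lee, H., Singh, K., Zhang, C. and Zhang, Y. (2020). No-regret prediction in marginally stable systems. *COLT*.

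Greenshtein, E., Mansura, A. and Ritov, Y. (2014). Empirical Bayes improvement of Kalman filter type of estimators. arXiv:1406.1000.

Guivarc'h, Y. (1973). Croissance polynomiale et périodes des fonctions harmoniques. *Bull. Soc. Math. France* 101.

Han, Y., Jiang, T. and Wu, Y. (2024). Prediction from compression for models with infinite memory, with applications to hidden Markov and renewal processes. arXiv:2404.15454.

Jenkins, J. W. (1973). Growth of connected locally compact groups. *J. Funct. Anal.* 12.

Kifer, Y. (1982). Perturbations of random matrix products. *Z. Wahrsch. Verw. Gebiete* 61.

Knapp, A. W. (2002). *Lie Groups Beyond an Introduction*, 2nd ed. Birkhäuser.

Liang, F. and Barron, A. (2004). Exact minimax strategies for predictive density estimation, data compression, and model selection. *IEEE Trans. Inform. Theory* 50.

McAlinn, K. and West, M. (2019). Dynamic Bayesian predictive synthesis in time series forecasting. *J. Econometrics* 210.

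Pai, C.-F. and Zheng, Y. (2026). Online nonstochastic prediction: logarithmic regret via predictive online least squares. arXiv:2605.04364.

Paterson, A. L. T. (1988). *Amenability*. American Mathematical Society.

Shtarkov, Y. M. (1987). Universal sequential coding of single messages. *Probl. Inform. Transm.* 23.

Takanashi, K. and McAlinn, K. (2019). Equivariant online predictions of non-stationary time series. arXiv:1911.08662.

Tsiamis, A. and Pappas, G. J. (2023). Online learning of the Kalman filter with logarithmic regret. *IEEE Trans. Automat. Control* 68.

Uhlig, H. (1997). Bayesian vector autoregressions with stochastic volatility. *Econometrica* 65.

West, M. and Harrison, J. (1997). *Bayesian Forecasting and Dynamic Models*, 2nd ed. Springer.

# Supplementary material

## A Proof of Lemma 1

**Part 1.** Take a maximal chain of ideals. Since $G$ is connected, each quotient $\mathfrak g_i/\mathfrak g_{i+1}$ is an irreducible real representation of $G$. The image of $\mathfrak g$ in an irreducible representation is the direct sum of its centre and a semisimple algebra (Bourbaki, 1989, Chapter I, §6). The semisimple part is of compact type, by amenability. By Schur's lemma, the centre lies in a field of endomorphisms isomorphic to $\mathbb R$ or $\mathbb C$.

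Hence the image of $G$ lies in the product of the positive scalars and a compact group. Choose an inner product on the quotient that is invariant under this compact group, and let $e^{\chi_i(g)}$ be the scalar factor. Transfer these inner products to complements $W_i$, and declare the $W_i$ orthogonal.

The number $\chi_i(e^X)$ is the real part of an eigenvalue of $\mathrm{ad}\,X$. Under polynomial growth it is zero, and exponentials generate $G$, so $\chi_i=0$.

**Part 2.** Some $\mathrm{ad}\,X$ has an eigenvalue with non-zero real part. After rescaling $X$, this real part is $-\alpha<0$ and $a=e^X$ satisfies $a^{\pm1}\in K$. On a real invariant line or plane, $\mathrm{Ad}(a)$ is $e^{-\alpha}$ times an isometry for a suitable norm. Any small $Y\ne0$ in that subspace has the required growth. It is nilpotent because its conjugates $a^jYa^{-j}$ tend to zero.

**Part 3.** In a copy of $\mathfrak{sl}_2(\mathbb R)$ inside $\mathfrak g$, let $H,E,E'$ correspond to

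$$
\begin{pmatrix}1/2&0\\0&-1/2\end{pmatrix},\quad\begin{pmatrix}0&1\\0&0\end{pmatrix},\quad\begin{pmatrix}0&0\\1&0\end{pmatrix}.
$$

Set $X=H+\lambda E$, $b=\exp(E'/\lambda)$ and $u=\exp(2\lambda E)$. A $2\times2$ computation gives
$$\mathrm{Ad}(b)X=-H+\lambda E=-\mathrm{Ad}(u)X.$$
Choose $\lambda$ so large that $b\in K$. Then choose $\alpha$ so small that $a=e^{-\alpha X}$ has $a^{\pm1}\in K$. We have $\mathrm{Ad}(a)E=e^{-\alpha}E$, so part 2 holds with $Y$ a small multiple of $E$. Also $bab^{-1}=ua^{-1}u^{-1}$, and therefore
$$a^jba^j=a^jua^{-j}u^{-1}b=\exp(2\lambda e^{-\alpha j}E)\,u^{-1}b.$$
This stays in a compact subset of $G$. ∎

## B Proof of Proposition 1

The plan is to replace the hidden path by a nearby path that has a short description, and then to mix over descriptions.

Let $f(\cdot\mid g)$ be the density of $g(\varepsilon)$. Suppose that $\|g^{-1}h-I\|\le\delta$, with $\delta$ below a small constant. Then $|h^{-1}y|^2\le(1+C\delta)|g^{-1}y|^2+C\delta$ for all $y$, and $\det h/\det g=1+O(\delta)$. Consequently

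$$
f(y\mid g)\le e^{C'\delta}f_\delta(y\mid h)\qquad\text{for all }y, \tag{5}
$$

where $f_\delta(\cdot\mid h)$ is the density of $h(\sqrt{1+C\delta}\,\varepsilon)$.

### B.1 The linear bound

Fix such a $\delta$, and let $U=\{g\in G:\|g-I\|\le\delta\}$. Cover the compact set $K^{-1}U$ by sets $U\zeta^{-1}$, with $\zeta$ in a finite set $\mathcal N$. Starting from $h_1=g_1$, we can then choose $\zeta_t\in\mathcal N$ recursively so that $h_t=h_{t-1}\zeta_t$ satisfies $g_t^{-1}h_t\in U$.

Let $Q$ draw $h_1$ like $g_1$, draw the $\zeta_t$ uniformly from $\mathcal N$, and draw $y_t$ from $f_\delta(\cdot\mid h_t)$. By (5), $P_F\le(|\mathcal N|e^{C'\delta})^nQ$ for every $F$.

### B.2 A nearby path with few corrections

Now let $G$ be amenable, and use Lemma 1(1). Put

$$
m=\Big\lfloor\frac{\log n}{2r(3r+4)}\Big\rfloor,\qquad\delta_i=e^{-(3r+4-3i)m}\quad(0\le i\le s).
$$

Then $\delta_{i+1}=e^{3m}\delta_i$, $(e^{2m}\delta_i)^2\le\delta_i\le e^{-4m}$, and $\delta_0^{-r}\le\sqrt n$.

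We use three consequences of the Baker–Campbell–Hausdorff formula. For small $u,v\in\mathfrak g_i$, the element $\log(e^ue^v)$ lies in $\mathfrak g_i$. It equals $u+v+O((|u|+|v|)^2)$. It lies in $\mathfrak g_{i+1}$ whenever $u+v$ does, because $\mathfrak g_{i+1}$ is an ideal.

Choose a set $\mathcal N\subset K$ with $|\mathcal N|\le C\sqrt n$, and a measurable rounding $\xi\mapsto\bar\xi\in\mathcal N$ with $|\log(\bar\xi^{-1}\xi)|\le\delta_0$. For $i=0,\dots,s$ we construct a path $(h_t)$ and elements $\zeta_t\in G$ such that

$$
h_{t-1}^{-1}h_t=\zeta_te^{w_t},\qquad w_t\in\mathfrak g_i,\qquad |w_t|+\|\zeta_t-\xi_t\|+\|g_t^{-1}h_t-I\|\le C\delta_i. \tag{6}
$$

The last term is also bounded at $t=1$. The elements $\zeta_t$ and $g_t^{-1}h_t$ will depend on the steps but not on $g_1$. For $i=0$, take $h_t=g_t$ and $\zeta_t=\bar\xi_t$. Suppose now that (6) holds for some $i<s$.

**Forward sweep, used when $\mathbb E\chi_i(\xi)\ge0$.** Let $S_t=\sum_{j=2}^t\chi_i(\xi_j)$ and $T_0=1$. Define the *reset time* $T_{l+1}$ as the first $t>T_l$ for which

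$$
t-T_l\ge e^{m/2}\qquad\text{or}\qquad\max_{T_l\le j\le t}(S_j-S_t)\ge m.
$$

Starting from $v_1=0$, define

$$
u_t=\log\big(e^{-w_t}\exp(\mathrm{Ad}(\zeta_t^{-1})v_{t-1})\big),\qquad v_t=\Pi_i\log(e^{u_t}e^{-\kappa_t}).
$$

Here $\kappa_t=0$ except at reset times. At a reset, $\kappa_t$ is a nearest point to $\Pi_iu_t$ in a fixed cubic lattice of mesh $\delta_i$ in $W_i$.

We claim that $|v_t|\le e^{2m}\delta_i$ for all $t$. Assume this up to time $t-1$. Then $|u_t|+|\kappa_t|\le Ce^{2m}\delta_i$, so every second-order term is $O(\delta_i)$. At a reset, this gives $|v_t|\le C\delta_i$. At other times, (6) and Lemma 1(1) give
$$|v_t|\le e^{-\chi_i(\xi_t)}|v_{t-1}|+C\delta_i.$$
Iterating back to the most recent $T_l$,

$$
|v_t|\le C\delta_i\sum_{j=T_l}^te^{S_j-S_t}\le Ce^{3m/2}\delta_i\le e^{2m}\delta_i.
$$

This proves the claim.

The new path $h_te^{v_t}$ has increments

$$
e^{-v_{t-1}}\zeta_te^{w_t}e^{v_t}=\zeta_te^{-u_t}e^{v_t}=\big(\zeta_te^{-\kappa_t}\big)\cdot\big[(e^{u_t}e^{-\kappa_t})^{-1}e^{v_t}\big].
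$$

By the definition of $v_t$, the logarithm of the bracket lies in $\mathfrak g_{i+1}$. Its norm is at most $Ce^{2m}\delta_i\le\delta_{i+1}$. So (6) holds at level $i+1$, with $\zeta_t$ replaced by $\zeta_te^{-\kappa_t}$.

**Backward sweep, used when $\mathbb E\chi_i(\xi)<0$.** The reversed path $h_n,\dots,h_1$ has increments $\zeta_t^{-1}\exp(-\mathrm{Ad}(\zeta_t)w_t)$. It therefore satisfies (6) relative to the reversed true path. The reversed true steps $\xi_t^{-1}$ are i.i.d. on the compact set $K^{-1}$, and $\mathbb E\chi_i(\xi^{-1})>0$. Apply the forward sweep and reverse again. This yields (6) at level $i+1$, with $\zeta_t$ replaced by $e^{\kappa_t}\zeta_t$.

After $s$ sweeps we have $w_t=0$. The final path is thus determined by $h_1$ and a *code*. The code consists of the rounded steps $(\bar\xi_t)$, the direction of each sweep, and the level, time and value $\kappa_t$ of each reset.

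**Number of resets.** Let $N_*$ be the total number of resets. Within a sweep, the gaps between resets are i.i.d. and at most $e^{m/2}+1$. The drift of $S$ is non-negative, so a fall of size $m$ forces the centred walk to move at least $m/2$ from its value at the last reset. By Kolmogorov's inequality, this happens within $j$ steps with probability at most $Cj/m^2$. The mean gap is therefore at least $cm^2$, and Wald's identity gives

$$
\mathbb EN_*\le Cn/m^2. \tag{7}
$$

Under polynomial growth $S\equiv0$, so $N_*\le sne^{-m/2}$ surely.

### B.3 Mixing over codes

Define a law $\mu$ on codes as follows. Choose the vector of symbol counts of $(\bar\xi_t)$ uniformly, and then choose uniformly among sequences with those counts. There are at most $n^{|\mathcal N|}$ count vectors, so every i.i.d. law is at most $n^{|\mathcal N|}$ times this law. Each reset has at most $n^C$ possible descriptions, so the rest of the code can independently be given probability at least $n^{-C(N_*+1)}$. Hence, for every $F$ and every code,

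$$
\Pr\nolimits_F(\text{code})\le n^{|\mathcal N|+C(N_*+1)}\mu(\text{code}).
$$

Let $Q$ draw a code from $\mu$ and draw $h_1$ from normalized right Haar measure on $K^2$. It then draws $y_t$ from $f_\delta(\cdot\mid h_t)$, with $\delta=C\delta_s$. This law does not depend on $F$.

Under the true model, given the steps, $h_1=g_1(g_1^{-1}h_1)$ is Haar distributed on a right translate of $K$ inside $K^2$. Its density relative to its law under $Q$ is therefore at most $C$. Combining this with (5), the true joint law of $(\text{code},h_1,y_{1:n})$ has density at most $e^\Gamma$ relative to the joint law under $Q$, where

$$
\Gamma=C\big(\sqrt n\log n+N_*\log n+ne^{-4m}\big).
$$

By data processing and (7), $\mathsf{KL}(P_F\|Q)\le\mathbb E\Gamma\le Cn/\log n$. Under polynomial growth, $\Gamma\le Cn^{1-c}$ surely, so $P_F\le\exp(Cn^{1-c})Q$. ∎

## C Proof of Proposition 2

Take $a,Y,\alpha$ from Lemma 1, and also $b$ when $G$ is non-amenable. Call a step $e^{xY}$ a *jump of size $x$*. The plan is to show that invariant data confine $k$ consecutive jump sizes to a short list.

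Let $C_0\ge2$ bound $\langle\xi\rangle$ on $K$, and also $\langle a^jba^j\rangle$ when $b$ is used. Set

$$
C_1=6(d+1)^2\log C_0+1,\qquad k=\lceil6+9C_1/\alpha\rceil.
$$

### C.1 An invariant list

Let $M_t$ be the square matrix with columns $(y_t,1),\dots,(y_{t+d},1)$. Say that $g$ *fits at $t$* if $M_t$ is invertible and $\langle g^{-1}M_t\rangle\le B$.

Given all the states, the points $g_t^{-1}y_t,\dots,g_t^{-1}y_{t+d}$ are independent Gaussian vectors. Their means are bounded, and their covariances are bounded above and below. We may therefore fix $B$ so that $g_t$ fails to fit at $t$ with conditional probability at most $1/(2k+2)$. If $g$ and $g'$ both fit at $t$, then $\langle g^{-1}g'\rangle\le B^2$.

Let $D$ be a large integer, and let $\mathcal X\subset[0,1]$ have spacing at least $e^{-2\alpha D/3}$. A *pattern* consists of times $t_0<\dots<t_k\le n-d$ and elements $A_1,\dots,A_{k-1}\in G$ with $\langle A_i\rangle\le C_0^{1+D/k}$. For $x\in\mathcal X^k$, put $\Phi_0(x)=I$ and

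$$
\Phi_i(x)=e^{x_1Y}A_1\cdots e^{x_{i-1}Y}A_{i-1}\,e^{x_iY}a^D\qquad(1\le i\le k).
$$

The pattern *lists* $x$ if there is $\gamma\in G$ such that $\gamma\Phi_i(x)$ fits at $t_i$ for every $0\le i\le k$. This event is invariant. It is Borel, being the projection of a $\sigma$-compact set.

**Lemma 3.** *For large $D$ and any data, a pattern lists at most $e^{C_1D}$ vectors.*

*Proof.* For $D\ge2k$ we have $\langle\Phi_i(x)\rangle\le C_0^{2k+2D}\le C_0^{3D}$. Choose a witness $\gamma$ for each listed vector, and let $\gamma_0$ be one of the witnesses. They all fit at $t_0$, so $\langle\gamma_0^{-1}\gamma\rangle\le B^2$.

Partition this bounded set of matrices into cells of diameter at most $B^{-2}C_0^{-6D}$. For large $D$, at most $e^{C_1D}$ cells are needed. Two witnesses in the same cell satisfy $\|\gamma'^{-1}\gamma-I\|\le C_0^{-6D}$.

Suppose that $x\ne x'$ have witnesses in the same cell. Let $i$ be the first index at which they differ, and write $\Phi=\Phi_i(x)$ and $\Phi'=\Phi_i(x')$. Then

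$$
\exp\big((x_i'-x_i)a^{-D}Ya^D\big)=\Phi^{-1}\Phi'=\big[\Phi^{-1}\gamma'^{-1}\gamma\Phi\big]\big[(\gamma\Phi)^{-1}\gamma'\Phi'\big].
$$

The two brackets have norms at most $2$ and $B^2$. The exponent on the left is nilpotent, so it is a fixed polynomial in its exponential, and its norm is at most $C$. By Lemma 1(2), $|x_i-x_i'|\le Ce^{-\alpha D}$. This contradicts the spacing of $\mathcal X$. ∎

### C.2 Proof of parts 1 and 2

**The prior.** Take $D=\lceil3\alpha^{-1}\log n\rceil$ and $\mathcal X=\{j/n^2:1\le j\le n^2\}$. Divide $\mathcal X$ into $n$ blocks of $n$ points. Select one *active* point uniformly and independently from each block, and call the selection $\tau$. Let $\Xi_\tau$ be the uniform law on the $n$ jumps of active size. Define

$$
\begin{aligned}
\text{part 1:}&\quad F_\tau=\nu\,\Xi_\tau+\tfrac{1-\nu}2(\delta_a+\delta_{a^{-1}}),&&\nu=D^{-2};\\
\text{part 2:}&\quad F_\tau=\nu\,\Xi_\tau+\nu\,\delta_b+(1-2\nu)\delta_a,&&\nu=D^{-1}.
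\end{aligned}
$$

Here $\delta_g$ denotes a point mass. Since $F_\tau$ determines $\tau$, we may compute information about $\tau$.

The steps are i.i.d. given $\tau$. By convexity, the divergence of $F_\tau$ from its prior mean is at most $\nu\log n$. Hence $I(\tau;y_{1:t})\le t\nu\log n$, which is the upper bound in part 1. It remains to prove, in both cases,

$$
I(\tau;\mathcal I_n)\ge c\,\nu n\log n. \tag{8}
$$

**Good stretches.** Run the process for infinite time. The stretches of steps between successive jumps are i.i.d., and they are independent of the jump sizes.

In part 1, a stretch is a simple random walk in the exponent of $a$, with an independent geometric length. Call it *good* if its length is at most $D^2$, it visits $D$, and it ends in $[-D/k,D/k]$. By Donsker's theorem, the rescaled stretch converges to Brownian motion run for an independent exponential time. So a stretch is good with probability at least some $p_0>0$ that does not depend on $n$.

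In part 2, call a stretch *good* if it is the word $a^jba^{j'}$ with $D\le j,j'\le D+D/k$. Its probability is at least $(D/k)^2\nu^2(1-2\nu)^{4D}$, which is again at least some $p_0>0$.

In both cases, a good stretch has a prefix with product $a^D$. Its full product lies in a fixed set $\mathcal A$ of at most $(2D+1)^2$ elements, each satisfying $\langle A\rangle\le C_0^{1+D/k}$.

**The list.** Let $\mathcal L$ be the union of the lists of all patterns with $A_i\in\mathcal A$ and $t_k-t_0\le2kD^2$. There are at most $n(\log n)^C$ such patterns. The list $\mathcal L$ is $\mathcal I_n$-measurable, and Lemma 3 gives

$$
|\mathcal L|\le n^{2+3C_1/\alpha}\le n^{k/3}.
$$

Let $\psi(\tau,\mathcal L)$ be the largest size of a family of vectors in $\mathcal L$ whose coordinates are all active and all lie in different blocks.

If $\tau'$ is an independent copy of $\tau$, a union bound gives
$$\Pr\{\psi(\tau',\mathcal L)\ge j\}\le n^{kj/3}n^{-kj}.$$
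Therefore

$$
\mathbb E\,n^{k\psi(\tau',\mathcal L)/3}\le\sum_{j\ge0}n^{-kj/3}\le2. \tag{9}
$$

For the true $\tau$, divide the first $kL$ jumps into $L=\lfloor\nu n/(2k)\rfloor$ consecutive batches of $k$. Fix a batch. With probability at least $p_0^k$, the stretches following its jumps are all good.

In that case, let $t_0$ be the time just before its first jump. Let $t_i$ be the first time at which the $i$th stretch reaches $a^D$, and let $A_i$ be the product of that stretch. If $x$ is the vector of jump sizes, then $g_{t_i}=g_{t_0}\Phi_i(x)$. Given the states, all $k+1$ fits hold with probability at least $1/2$.

Two further conditions fail with probability $o(1)$, uniformly over batches. First, jump number $kL+1$ occurs by time $n-d$ with probability tending to one. Second, the chance that a jump of this batch shares its block with another of the first $kL$ jumps is at most $k^2L/n\to0$.

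The batches that meet all these conditions supply a family counted by $\psi$. Hence

$$
\mathbb E\,\psi(\tau,\mathcal L)\ge L\big(p_0^k/2-o(1)\big)\ge c\,\nu n.
$$

The Donsker–Varadhan inequality and (9) now give

$$
I(\tau;\mathcal L)\ge\tfrac k3\log n\;\mathbb E\,\psi(\tau,\mathcal L)-\log2.
$$

This proves (8).

### C.3 Proof of part 3

Let $l=\lfloor n/(3k)\rfloor$ and $\beta=\min(\alpha/6,1/2)$. Choose $D\in[\beta l,\beta l+2]$ with the same parity as $l$. Let $\mathcal X$ be an equally spaced grid of $\lfloor e^{2\alpha D/3}\rfloor$ points in $(0,1]$. For $x\in\mathcal X^k$, put

$$
F_x=\frac1n\sum_{i=1}^k\delta_{\exp(x_iY)}+\frac{1-k/n}2(\delta_a+\delta_{a^{-1}}).
$$

Consider the event that the walk begins with $k$ consecutive cycles of the following form. Cycle $i$ consists of the jump $x_i$, then $l$ steps $a^{\pm1}$ with net exponent $D$, then $l$ such steps with net exponent $-D$.

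A simple random walk is at $D$ after $l$ steps with probability at least $e^{-D^2/l}/(l+1)$, by the entropy bound for binomial coefficients. So the event has probability at least $n^{-C}e^{-2k\beta D}$. It corresponds to one fixed pattern, with all $A_i=I$. Let $\mathcal L$ be the list of that pattern. The fits hold with conditional probability at least $1/2$, so
$$P_{F_x}(x\in\mathcal L)\ge n^{-C}e^{-2k\beta D}.$$

Suppose that $P_F\le e^\Gamma Q$ on $\mathcal I_n$ for all $F$. Summing over $x$ and using Lemma 3,

$$
|\mathcal X|^kn^{-C}e^{-2k\beta D}\le e^\Gamma\,\mathbb E_Q|\mathcal L|\le e^{\Gamma+C_1D}.
$$

Since $2\beta\le\alpha/3$ and $C_1\le k\alpha/6$, we obtain $\Gamma\ge k\alpha D/6-C\log n\ge cn$. ∎

## D Proofs for Section 4

Put $V=(y_1,\log|\Delta_2|)$, so that $(V,Z_n)$ is a system of coordinates for $y_{1:n}$. Entropies $\mathsf h$ refer to counting measure on the signs and Lebesgue measure on the other coordinates. For a fixed initial state they are finite, because $y_{1:n}$ is a mixture of Gaussians with bounded means and with variances bounded above and below.

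Let $H_k(F)=\mathsf h(z_{k+1}\mid Z_k)$. The law of the invariants of a window of observations does not depend on where the window starts. Hence $H_k(F)$ decreases to a limit $H_\infty(F)$. The same monotonicity holds under any mixture over $F$.

### D.1 Proof of Lemma 2

Changing variables from $y_{n+1}$ to $z_{n+1}$ gives

$$
R_{\mathsf{KL}}(F,g,\hat p)=\mathbb E[-\log\hat p(z_{n+1}\mid V,Z_n)]+\mathbb E\log\frac{|\Delta_{n+1}|}{\sigma_{n+1}\sqrt{2\pi e}}. \tag{10}
$$

The last term depends on neither $g$ nor $\hat p$.

Draw $F$ from the prior. Independently, draw $\log\sigma_1\sim N(0,\lambda)$ and $\theta_1\sim N(0,\lambda')$. Then $V=(\theta_1+\sigma_1V_1^0,\ \log\sigma_1+V_2^0)$, where $V^0$ is the value of $V$ for the walk started at the identity. The pair $(V^0,Z_{n+1})$ is independent of $g_1$. Comparing the law of $V$ given $V^0$ with the law of $(\theta_1,\log\sigma_1)$ yields

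$$
I(z_{n+1};V\mid Z_n)\le I(V^0;V)\le\frac{\mathbb E(V_2^0)^2}{2\lambda}+\frac{\mathbb E(V_1^0)^2\,\mathbb E\sigma_1^2}{2\lambda'}.
$$

Let $\lambda'\to\infty$ and then $\lambda\to\infty$. It follows that, for every $\hat p$, the supremum over $g$ of the prior mean of the first term in (10) is at least $\mathsf h(z_{n+1}\mid Z_n)$, computed under the mixture.

For a prior concentrated at $F$, this bound is $H_n(F)$, and the stated forecast attains it for every $g$. For a general prior, subtracting $\mathbb EH_n(F)$ leaves $I(F;z_{n+1}\mid Z_n)$. ∎

### D.2 A bound on memory

**Lemma 4.** *Uniformly over $F\in\mathcal F$, $\sum_{k=2}^n\{H_k(F)-H_\infty(F)\}\le C\sqrt n$.*

*Proof.* Reversing time replaces the steps by their inverses, which lie in the compact set $K^{-1}$. It changes $Z_k$ by a signed permutation of coordinates, and so preserves every $\mathsf h(Z_k)$ and every $H_k$. We may therefore assume $\mathbb E\eta\ge0$. Start the walk at the identity.

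For $j\ge k$, condition $z_{j+1}$ on $y_{1:j}$ and $g_{j-k+1}$. The Markov property and invariance give $H_j\ge\mathsf h(z_{k+1}\mid V,Z_k)$. With $Z=Z_{n+1}$, the sum in the lemma is thus at most

$$
\sum_{k=2}^nI(z_{k+1};V\mid Z_k)\le I(V;Z)\le C-\mathsf h(V\mid Z,\xi_{2:n+1}).
$$

Fix the steps. Let $\phi$ be the density of $(V,Z)$, and let $\phi_{u,v}$ be the corresponding density for the series $e^{-v}(y_t-u)$. Then $\phi_{u,v}(V,Z)=e^v\phi(u+e^vV_1,V_2+v,Z)$. The marginal density of $Z$ is therefore $\iint e^{-v}\phi_{u,v}(V,Z)\,du\,dv$. Restrict this integral to $|u|,|v|\le w\le1$ and apply Jensen's inequality. For the fixed steps, this gives

$$
\mathsf h(V\mid Z)\ge\log(4w^2)-\sup_{|u|,|v|\le w}\mathsf{KL}(\phi\|\phi_{u,v})\ge\log(4w^2)-Cw^2\sum_{t=1}^{n+1}\Big(1+\frac{1+\theta_t^2}{\sigma_t^2}\Big).
$$

Let $\Psi=\max_{j\le t\le n+1}\log(\sigma_j/\sigma_t)$. Then $1/\sigma_t\le e^\Psi$ and $|\theta_t|/\sigma_t\le Cne^\Psi$. Taking $w=n^{-2}e^{-\Psi}$ gives $\mathsf h(V\mid Z)\ge-2\Psi-C\log n$. Finally, $\mathbb E\Psi\le C\sqrt n$ by Doob's inequality, because the drift is non-negative. ∎

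### D.3 Proof of Theorem 2

**Upper bound.** We use the averaging argument of Han, Jiang and Wu (2024, Proposition 1). Take $Q$ from Appendix B.3 with horizon $n+1$, and let $q_k$ be its conditional density of $z_{k+1}$ given $Z_k$. Forecast $z_{n+1}$ by averaging, over $2\le k\le n$, the density $q_k$ applied to the last $k$ observations. This forecast is equivariant.

By convexity and the chain rule, its expected log loss is at most

$$
\frac1{n-1}\Big\{\sum_{k=2}^nH_k(F)+\mathsf{KL}(P_F\|Q)\Big\}\le H_n(F)+\frac C{\sqrt n}+\frac C{\log n}.
$$

The inequality uses Lemma 4 and $H_\infty\le H_n$. Together with (10) and Lemma 2, this proves the upper bound.

**Lower bound.** Use the prior of Proposition 2(1) with horizon $N=\lambda n$. If the integer constant $\lambda$ is large enough, then

$$
I(F;Z_N)-I(F;Z_n)\ge\frac{cN-Cn}{\log N}\ge\frac{c'N}{\log n}.
$$

The left side equals $\sum_{k=n}^{N-1}i_k$, where
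$$i_k=I(F;z_{k+1}\mid Z_k)=\mathsf h(z_{k+1}\mid Z_k)-\mathbb EH_k(F).$$
The first entropy is taken under the mixture, and it is non-increasing in $k$. Hence, for $k\ge n$, Lemma 4 and the monotonicity of $H_k(F)$ give

$$
i_k\le i_n+\mathbb E\{H_n(F)-H_\infty(F)\}\le i_n+C/\sqrt n.
$$

Therefore $i_n\ge c'/\log n-C/\sqrt n$. Lemma 2 gives $\mathcal E_n\ge i_n$, which completes the proof. ∎
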